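# The Value of Communication for Joint Frequency Regulation and Economic Dispatch Under Brownian Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much communication is worth for frequency regulation and economic dispatch when loads never settle. We use the DC swing model with controllable buses, quadratic costs, synchronized clocks and independent Brownian loads. Droop coefficients and load variances are proportional to the dispatch shares. The objective is the time average of excess generation cost plus squared frequency deviation. Its centralized optimum $K$ is the sum of the reciprocal nonzero Laplacian eigenvalues.

We construct a nonlinear controller that measures only local frequency and costs at most $K+C(\Gamma+m)$ on every connected network and every horizon. Here $C$ is a very large universal constant, $\Gamma\le 2K$ is an explicit network parameter, and $m$ is the largest ratio of inertia to droop. When $m\le K$, communication therefore saves at most a universal constant factor. On large uniform square meshes and expanders with bounded $m$, the factor tends to one. In contrast, once the communication network is disconnected, the average cost of every well-posed linear controller grows at least logarithmically with the horizon.

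## I. Introduction

Renewable generation keeps the net load of a power grid in constant motion. Droop control absorbs each imbalance through a change of frequency. Secondary control removes that change, and economic dispatch divides the load so that marginal costs agree. With persistent fluctuations these tasks never finish, and a controller has to be judged by its average performance.

The standard methods that perform the last two tasks together use communication. They average marginal costs between neighbors [2], [3] or broadcast a common signal [4]. The quadratic performance of such linear schemes is compared in [5], and link failures are treated in [6].

Without communication, leaky integral control trades frequency error against power sharing and speed [7]. Switched gains are proposed in [8]. Signals can also be sent through the power network itself, by an auxiliary AC voltage [9] or by modulating DC bus voltages [10]. These works analyze particular designs and do not bound their loss against the best centralized policy.

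The closest work is that of Zhang and Modiano [1]. They show that after one load step, a decentralized integral controller with small, cost-weighted gains reaches a nearly optimal dispatch. They observe that this accuracy is paid for in convergence time, that communication shortens the time, and that links parallel to weak lines matter most. Their work leaves open how much of the benefit of communication is fundamental and how much is due to the controller.

For random loads this is a decentralized linear-quadratic-Gaussian problem with nonclassical information. In such problems nonlinear policies can beat linear ones [11], even by an unbounded factor [12], and signaling through the plant remains an active subject [13]. Park and Sahai [14] obtained constant-factor optimal infinite-horizon policies for a scalar plant with two controllers. We know of no such guarantee for frequency control on arbitrary networks.

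In this paper, we prove three results under the assumptions of Section II.

1. A communication-free controller is within a universal factor of the *centralized* optimum, provided $m\le K$. The factor does not depend on the size, topology or susceptances of the grid.
2. No well-posed linear controller has finite long-run cost when the communication network is disconnected. This includes the integral, delayed and leaky controllers of [1], [7].
3. Communication always has positive value. On uniform complete graphs with $m\le\Gamma$, that value has exactly the order $\Gamma$.

Several ingredients are borrowed. The centralized optimum comes from an energy identity, in the spirit of optimal control of lossless networks [15]. Averaging by phase modulation appears in [16], and coarse-to-fine recovery of a number from its phases appears in [17]. The idea that tracking an unstable process requires ever more reliable correction of old errors comes from [18]. The linear lower bound uses the singular values of the integration operator, as lower bounds for private counting do [19]. The main new difficulty is that no bus knows the message to be sent. All buses transmit their own erroneous prices at once, and we show that their errors contract, uniformly over networks.

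Section II gives the model. Section III constructs and analyzes the controller. Section IV treats linear control under partial communication. Section V covers variations, Section VI gives examples and a lower bound for nonlinear control, and Section VII concludes.

## II. Model

The grid is a connected graph $G(V,E)$ with $n\ge2$ buses. Line $(j,k)$ has susceptance $B_{jk}=B_{kj}>0$, and $B_{jk}=0$ for other pairs. As in [1], the angle and frequency deviations satisfy $\dot\theta_j=\omega_j$ and

$$M_j\dot\omega_j=-D_j\omega_j+p_j+u_j-\sum_kB_{jk}(\theta_j-\theta_k).\tag{1}$$

Here $p_j$ is the unadjustable power and $u_j$ is the controllable setpoint. The inertias $M_j\ge0$ are arbitrary. The grid is at rest before time $0$. There are no generation or line limits.

The total adjustable power at bus $j$ is $g_j=u_j-D_j\omega_j$. It costs $a_jg_j^2/2$, with $a_j>0$. The economic dispatch is

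$$u_j^*=-\mu_j\sum_kp_k,\qquad \mu_j=\frac{1/a_j}{\sum_k1/a_k}.$$

We make three assumptions.

- **A1.** $D_j=D\mu_j$ for some $D>0$. This is the cost-based droop of [3].
- **A2.** The $p_j$ are independent driftless Brownian motions with variances $\sigma^2D_jt$.
- **A3.** The buses have synchronized clocks, and the model parameters are known at design time.

The performance of a policy is

$$J_T=\frac1T\,\mathbb E\int_0^T\sum_j\left[\frac{(g_j-u_j^*)^2}{D_j}+D_j\omega_j^2\right]dt,\qquad J=\limsup_{T\to\infty}J_T.\tag{2}$$

The first term is proportional to the excess generation cost, with any imbalance valued at the optimal marginal cost. Since (1) depends on the control only through $g$, the parameter $D$ simply sets the relative weight of the two objectives.

A *centralized* policy is any $u$ that is progressively measurable with respect to $p$ and has $\mathbb E\int_0^T|u|^2dt<\infty$ for all $T$. It is *communication-free* if each $u_j$ is a causal function of

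$$y_j=p_j+\sum_kB_{jk}\theta_k.$$

By (1), $y_j$ and $u_j$ determine the frequency and net injection at bus $j$. The definition therefore covers every well-posed rule based on those local measurements.

**Normalization.** We take $D=\sigma=1$. In general, all costs below are multiplied by $\sigma^2$. For vectors indexed by $V$, let

$$\langle f,h\rangle=\sum_j\mu_jf_jh_j,\qquad \|f\|^2=\langle f,f\rangle,\qquad \bar f=\langle f,\mathbf 1\rangle,\qquad \Pi f=\bar f\,\mathbf 1.$$

For a matrix, $\|\cdot\|_\infty$ is the operator norm induced by the maximum norm.

Put $v_j=u_j/D_j$, which is proportional to the marginal cost $a_ju_j$, and $w_j=-p_j/D_j$. Then $w$ is a standard Brownian motion for this inner product, and $\bar w$ is a standard scalar Brownian motion. Let $\mathsf m=\operatorname{diag}(M_j/D_j)$, $m=\max_jM_j/D_j$, and $(Lf)_j=D_j^{-1}\sum_kB_{jk}(f_j-f_k)$. The dynamics become

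$$\mathsf m\dot\omega=-\omega+v-w-L\theta.\tag{3}$$

With the dispatch error $e=v-\bar w\mathbf 1$, the integrand of (2) is $\|e-\omega\|^2+\|\omega\|^2$.

## III. Decentralized nonlinear control

The operator $L$ is self-adjoint, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Write its pseudo-inverse for our inner product as $(L^+f)_j=\sum_k\mu_kZ_{jk}f_k$, where $Z$ is symmetric. Define

$$K=\sum_{i\ge2}\frac1{\lambda_i},\qquad \beta^2=\sum_{i\ge2}\frac1{\lambda_i^2},\qquad \tau_j=\|Z_{j\cdot}\|,\qquad \Gamma=\int_0^\infty\sqrt{\mu\{j:\tau_j>t\}}\,dt.$$

The number $\tau_j$ measures how strongly random loads disturb the angle of bus $j$ relative to the mean angle.

**Theorem 1.** *Assume A1–A3.*

*(a) The minimum of $J$ over centralized policies is $K$.*

*(b) There is a universal constant $C$ with the following property. On every grid, some deterministic controller that uses at bus $j$ only the clock and the past of $\omega_j$ satisfies*

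$$J_T\le K+C(\Gamma+m)\qquad\text{for all }T>0.$$

*(c) With $\mu_{\min}=\min_j\mu_j$,*

$$\Gamma\le\min\Big\{2K,\ \ \max_j\tau_j,\ \ \beta\Big(1+\tfrac12\sqrt{\ln(1/\mu_{\min})}\Big)\Big\}.$$

*In particular, if $m\le K$, the controller is within a factor $1+3C$ of the centralized optimum.*

*Remark 1.* The condition $m\le K$ holds for every grid without inertia. Since $K\ge(n-1)/\lambda_n$, it also holds whenever $n\ge1+m\lambda_n$.

*Remark 2.* Our constant $C$ is far too large for practical use. The theorem describes what local measurements make possible and how the loss scales with the network.

Below, $C$ denotes universal constants whose values may change from line to line.

### A. Preliminaries and intuition

The first lemma reduces the problem to tracking $\bar w$. Let $\mathcal E_T=T^{-1}\mathbb E\int_0^T\|e\|^2dt$.

**Lemma 1.** *Let $q=(I-\Pi)w+L\theta$ and $W=\langle\omega,\mathsf m\omega\rangle+\langle q,L^+q\rangle\ge0$. Every centralized policy satisfies*

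$$J_T=K+\mathcal E_T-\mathbb EW(T)/T.\tag{4}$$

*If $J<\infty$, then $\mathbb EW(T)$ is bounded along some sequence $T\to\infty$.*

*Proof.* We have $\bar q=0$, $\mathsf m\dot\omega=e-\omega-q$ and $dq=L\omega\,dt+(I-\Pi)dw$. Itô's formula gives

$$\mathbb EW(T)=KT+2\,\mathbb E\int_0^T\langle\omega,e-\omega\rangle\,dt.$$

Since $\|e-\omega\|^2+\|\omega\|^2=\|e\|^2-2\langle\omega,e-\omega\rangle$, this proves (4).

Consider the linear system whose state is $q$ together with the frequencies of the buses that have inertia. Without inputs, $\dot W=-2\|\omega\|^2$, and $\omega\equiv0$ forces $q=0$. By LaSalle's principle the system is asymptotically, hence exponentially, stable. As $\mathcal E_T\le2J_T$, a finite $J$ gives $\int_0^T\mathbb EW\,dt=O(T)$. ∎

Thus $J\ge K$, with equality when $e=0$. This is Theorem 1(a).

**Lemma 2.** *Theorem 1(c) holds. Moreover, $\|L^+\|_\infty\le C_0\Gamma$ for a universal $C_0\ge1$.*

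*Proof.* The bound $\Gamma\le\max_j\tau_j$ is immediate. Next,

$$\int_0^\infty2t\,\mu\{\tau>t\}\,dt=\sum_j\mu_j\tau_j^2=\beta^2,$$

so $\tau_j\le\beta/\sqrt{\mu_{\min}}$. Splitting the integral for $\Gamma$ at $\beta$ and applying Cauchy–Schwarz on $[\beta,\beta/\sqrt{\mu_{\min}}]$ gives the third bound in (c).

To prove $\Gamma\le2K$, note that $L(Z_{\cdot k}-Z_{\cdot i})=\mathbf 1_k/\mu_k-\mathbf 1_i/\mu_i$. By the maximum principle,

$$Z_{ik}-Z_{ii}\le Z_{jk}-Z_{ji}\le Z_{kk}-Z_{ki}.$$

Average over $i$ with weights $\mu_i$. The rows of $Z$ have mean zero and $\sum_i\mu_iZ_{ii}=K$, so $-K\le Z_{jk}\le Z_{kk}$. With $\rho_j=Z_{jj}+K$ we obtain $0\le Z_{jk}+K\le\min(\rho_j,\rho_k)$. Minkowski's inequality now gives

$$\tau_j\le\|Z_{j\cdot}+K\mathbf 1\|\le\Big\|\int_0^{\rho_j}\mathbf 1_{\{\rho>t\}}dt\Big\|\le\phi(\rho_j),\qquad \phi(a):=\int_0^a\sqrt{\mu\{\rho>t\}}\,dt.$$

Substituting $s=\phi(t)$,

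$$\Gamma\le\int_0^\infty\sqrt{\mu\{\phi(\rho)>s\}}\,ds=\int_0^\infty\mu\{\rho>t\}\,dt=2K.$$

For the last claim we use level-set truncation in the manner of De Giorgi and Stampacchia. Let $\max_j|f_j|\le1$ and $h=L^+f$, so that $|Lh|\le2$ entrywise. For $k\ge1$, choose $t_k$ with

$$\mu\{h>t_k\}\le2^{-k}\le\mu\{h\ge t_k\}.$$

The $t_k$ are nondecreasing, start at a median, and eventually equal $\max h$.

Suppose $d=t_{k+1}-t_k>0$. Put $\psi=\min\{(h-t_k)_+,d\}$ and $A=\{h\ge t_{k+1}\}$. Then $2^{-k-1}\le\mu(A)\le2^{-k}$ and $\bar\psi\le d/2$. Because $\psi$ is a nondecreasing 1-Lipschitz function of $h$,

$$\langle\psi,L\psi\rangle\le\langle\psi,Lh\rangle\le2^{1-k}d.$$

By Cauchy–Schwarz and $|(L^+\mathbf 1_A)_j|\le\tau_j\sqrt{\mu(A)}$,

$$\Big(\frac{d\,\mu(A)}2\Big)^2\le\langle\mathbf 1_A,\psi-\Pi\psi\rangle^2\le\langle\mathbf 1_A,L^+\mathbf 1_A\rangle\langle\psi,L\psi\rangle\le2^{1-k}d\sqrt{\mu(A)}\sum_{j\in A}\mu_j\tau_j.$$

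Hence

$$t_{k+1}-t_k\le32\cdot2^{k/2}\int_0^\infty\min\big(2^{-k},\mu\{\tau>t\}\big)\,dt.$$

Since $\sum_k2^{k/2}\min(2^{-k},a)\le C\sqrt a$, we get $\max h-t_1\le C\Gamma$. The same argument for $-h$ gives $t_1-\min h\le C\Gamma$. As $\bar h=0$, the claim follows. ∎

For slow signals, every bus sees $\omega_j\approx\bar v-\bar w$. A bus that knew $\bar v$ would therefore know the target $\bar w$. The grid can supply such averages: if each bus adds a pulse to its setpoint, every bus sees the average pulse in its frequency.

The pulses must stay small although prices are unbounded. We therefore transmit the sine and cosine of the price at many scales, and use coarse scales rarely. Disagreement between the transmitters enters the decoded value only at third order, and this produces a contraction.

The next lemma makes the approximation precise. Its persistent error $\gamma$ does not grow with $\tau_j$, which is essential for weakly connected buses. All signals are extended by zero to negative times.

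**Lemma 3.** *Let $\gamma=10^{-8}$. There are a universal $\epsilon\in(0,1)$ and universal smooth filters $\chi_b$, $b\ge1$, supported in $[-b,b]$ and of integral one, with the following property. Suppose that $m\le\epsilon$, $\|L^+\|_\infty\le\epsilon$, and every $v_k$ is 5-Lipschitz on $\mathbb R$. Then for each $j$ and $b$,*

$$\chi_b*\omega_j=\bar v-\bar w+\alpha+\xi,\qquad \sup_t|\alpha(t)|\le\gamma+C(1+\tau_j)/b.$$

*Here $\xi$ is a centered Gaussian process determined by $w$ alone. Its average over any $N$ distinct points of a translate of $\mathbb Z$ has standard deviation at most $C(1+\tau_j)/\sqrt N$.*

*Proof.* The transfer function from $v-w$ to $\omega$ is $H(s)=(I+s\mathsf m+L/s)^{-1}$. For $\operatorname{Re}s\ge0$ and $s\ne0$, the Hermitian part of $H^{-1}$ is at least $I$, so $\|H\|\le1$. Apply $\Pi$ and $sL^+$ to $H^{-1}H=I$ and add the results. This gives

$$H=\Pi+sR,\qquad R=L^+-AH,\qquad A=\Pi\mathsf m+L^+(I+s\mathsf m).\tag{5}$$

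Thus $R$ is stable and strictly proper, and

$$\omega_j=\bar v-\bar w+R_j\dot v-R_j\dot w,$$

where $R_j$ is the $j$th row of $R$, acting as a filter.

We need two bounds on $R$. First, let $s=\mathrm i\nu$. Self-adjointness gives $\|L^+\|\le\|L^+\|_\infty\le1$, so (5) gives $\|R\|\le3+|\nu|$. Also,

$$H'=-2H\mathsf mH+(H-H^2)/s=-2H\mathsf mH+R-\Pi R-RH,$$

so $\|H'\|\le C(1+|\nu|)$. The $j$th row of $L^+$ has norm $\tau_j$ as a linear functional. Therefore

$$\|R_j(\mathrm i\nu)\|+\|R_j'(\mathrm i\nu)\|\le C(1+\tau_j)(1+|\nu|)^2.\tag{6}$$

Second, (5) gives $R=(I+sA)^{-1}(L^+-A\Pi)$. On the disc $|s|\le1/(6\epsilon)$ we have $\|A\|_\infty\le3\epsilon$. Hence $R$ is analytic there, with

$$\|R(s)\|_\infty\le8\epsilon.\tag{7}$$

Fix a real Schwartz function $\chi$ with integral one and compactly supported Fourier transform. After a dilation, $5\int|t\chi(t)|dt\le\gamma/2$. Fix also a smooth $\zeta$ of integral one that is supported in $[-1,1]$ and equals $1$ near $0$. Put

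$$\chi_b(t)=\chi(t)\zeta(t/b)+c_b\zeta(t),$$

with $c_b$ chosen so that $\int\chi_b=1$. Every Schwartz seminorm of $\psi_b=\chi_b-\chi$ is $O(1/b)$. Define

$$\alpha=(\chi_b*\bar v-\bar v)+\chi*R_j\dot v+\psi_b*R_j\dot v.$$

The first term is at most $5\int|t\chi_b|\le\gamma/2+C/b$ in absolute value.

For the second, take $\epsilon$ so small that the disc in (7) contains the unit neighborhood of $\mathrm i\operatorname{supp}\hat\chi$. By Cauchy's estimates, $\hat\chi R$ and its second derivative have $\|\cdot\|_\infty$-norm at most $C\epsilon$, with $C$ independent of $\epsilon$. The corresponding kernel has norm at most $C\epsilon/(1+t^2)$. We fix $\epsilon$ so that the second term is at most $\gamma/2$.

The kernel $k$ of the third term has transform $\hat k=\hat\psi_bR_j$. By Cauchy–Schwarz, Plancherel and (6),

$$\int\|k(t)\|dt\le C\Big(\int\big(\|\hat k\|^2+\|\hat k'\|^2\big)d\nu\Big)^{1/2}\le C(1+\tau_j)/b.$$

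Since $\|\dot v\|\le5$, the bound on $\alpha$ follows.

The remainder is $\xi=\bar w-\chi_b*\bar w-\chi_b*R_j\dot w$. It is the response to the white noise $\dot w$ of a filter whose transfer function has norm at most

$$\frac{|1-\hat\chi_b(\nu)|}{|\nu|}+|\hat\chi_b(\nu)|\,\|R_j(\mathrm i\nu)\|\le\frac{C(1+\tau_j)}{1+|\nu|}.$$

By Plancherel, and Parseval on each period, $\sum_{r\in\mathbb Z}c_r\xi(r+a)$ has variance at most

$$C(1+\tau_j)^2\int\frac{|\sum_rc_re^{\mathrm i\nu r}|^2}{(1+|\nu|)^2}\,d\nu\le C(1+\tau_j)^2\sum_rc_r^2.$$

Take $N$ coefficients equal to $1/N$ and the others zero. ∎

### B. The controller

Let $\eta=10^{-6}$, and let $\gamma$ and $\epsilon$ be as in Lemma 3.

**Units.** Put $t_0=(C_0\Gamma+m)/\epsilon$. Measure time in units of $t_0$, the signals $v,w,\omega$ in units of $t_0^{1/2}$, and $\theta$ in units of $t_0^{3/2}$. Then $w$ is still a standard Brownian motion, and (3) holds with $\mathsf m/t_0$ and $t_0L$. In the new units,

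$$m\le\epsilon,\qquad\Gamma\le\epsilon,\qquad\|L^+\|_\infty\le\epsilon.$$

We use these units for the rest of Section III. By (4), it suffices to prove $\mathcal E_T\le C$ for all $T$.

**Classes of buses.** For $l\ge0$, let

$$V_l=\{j:2^l\le1+\tau_j<2^{l+1}\},\qquad \kappa_l=2^l\sqrt{\mu(V_l)}+2^{-l}.$$

For $l\ge1$ we have $\tau_j\ge2^{l-1}$ on $V_l$. Integrating over $[2^{l-2},2^{l-1})$ gives $\sum_{l\ge1}2^l\sqrt{\mu(V_l)}\le4\Gamma$, so $\sum_l\kappa_l\le7$.

Let $n_l$ be the least power of two that is at least $7/\kappa_l$, and put $\delta_l=2^l\sqrt{n_l}$. Since $n_l\le14/\kappa_l\le14\cdot2^l$,

$$\sum_l\frac1{n_l}\le1,\qquad n_l\le4\delta_l,\qquad\sum_l\mu(V_l)\delta_l^2\le14\sum_l\kappa_l\le98.\tag{8}$$

**Schedule.** Class $l$ has one channel $(l,i)$ for each level $i\ge1$. Suppressing $l$, its period, scale, window and filter radius are

$$P_i=n_l2^i,\qquad\Delta_i=\delta_l4^i,\qquad T_i=\delta_l^24^i,\qquad b_i=2^{l+i}.$$

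We also set $\Delta_0=\delta_l$. Give each channel a residue class of integers modulo its period, with all these classes disjoint. This can be done greedily in order of increasing period, because the periods are powers of two whose reciprocals sum to at most one. The integers assigned to a channel are its *slots*.

**Transmission.** Bus $j$ keeps a price $x_j(t)$ at integer times, with $x_j(0)=0$, and interpolates it linearly. It applies

$$v_j=x_j+d_j.$$

Suppose $r\ge0$ is a slot of a channel with scale $\Delta$, of any class. Then $d_j$ interpolates linearly the values

$$0,\quad\cos(x_j(r)/\Delta),\quad\sin(x_j(r)/\Delta),\quad0$$

at the times $r,\ r+\frac13,\ r+\frac23,\ r+1$. If $r$ is unassigned, $d_j=0$ on $[r,r+1]$.

**Decoding.** Bus $j\in V_l$ listens only to the channels of class $l$. At integer time $t$, level $i$ is *ready* if $3T_i\le t$. A ready level has exactly $N_i=T_i/P_i=4^l2^i$ slots $r$ in $[t-2T_i,t-T_i)$. Let $\operatorname{av}$ denote the average over these slots, and put

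$$Y_a=\operatorname{av}\,(\chi_{b_i}*\omega_j)(r+a/3),\qquad a=0,1,2,$$

$$F_i(z)=\Delta_i\Big[(Y_2-Y_0)\cos\frac z{\Delta_i}-(Y_1-Y_0)\sin\frac z{\Delta_i}\Big]-Y_0.$$

Since $b_i\le T_i$, these quantities use $\omega_j$ only on $[0,t)$.

Let $i_*\ge0$ be the number of ready levels. Start from $z_{i_*}=0$ and compute

$$z_{i-1}=z_i+\operatorname{clip}_{[-2\eta\Delta_i,\,2\eta\Delta_i]}F_i(z_i),\qquad i=i_*,\dots,1.$$

The estimate of $\bar w(t)$ is $\hat w_j(t)=z_0$.

**Update.** The bus sets

$$x_j(t+1)=x_j(t)+\gamma\operatorname{sgn}\big(\hat w_j(t)-x_j(t)\big).\tag{9}$$

The control on $[t,t+1]$ is determined at time $t$, so the closed loop is well posed. Each $v_j$ has Lipschitz constant at most $\gamma+3\sqrt2<5$. Lemma 3 therefore applies on every sample path.

### C. Proof of Theorem 1

Only part (b) remains. Put $\tilde x=x-\bar w\mathbf 1$ and $\Psi(a)=\min(|a|^3,|a|)$. We use

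$$|\sin a-a|\le2\Psi(a),\qquad\Psi(a+b+c)\le27\big(\Psi(a)+\Psi(b)+\Psi(c)\big).\tag{10}$$

*Step 1: one level.* Fix $j\in V_l$, an integer $t$ and a ready level $i$. Define

$$\Phi_i(t)=\frac1{T_i}\sum_{s=t-2T_i}^{t-1}\ \sum_k\mu_k\Psi\big(\tilde x_k(s)/\Delta_i\big).$$

Call a random variable *small* if its $L^{10}$ norm is at most $C2^{-i/2}$. We claim that there is a small $X_i\ge0$ such that, simultaneously for all $z$ with $|z-\bar w(t)|\le\eta\Delta_i$,

$$|z+F_i(z)-\bar w(t)|\le\Delta_i\big(\eta/16+X_i+54\,\Phi_i(t)\big).\tag{11}$$

We have $(1+\tau_j)/b_i\le2^{1-i}$ and $(1+\tau_j)/\sqrt{N_i}\le2^{1-i/2}$. The averages $\operatorname{av}[\bar w(r+a/3)-\bar w(r)]$ are small, and $|\bar x(r+a/3)-\bar x(r)|\le a\gamma/3$. Lemma 3 therefore gives

$$Y_0=\operatorname{av}[\bar x(r)-\bar w(r)]+\varepsilon_0,$$

$$Y_1-Y_0=\operatorname{av}\sum_k\mu_k\cos\frac{x_k(r)}{\Delta_i}+\varepsilon_1,\qquad Y_2-Y_0=\operatorname{av}\sum_k\mu_k\sin\frac{x_k(r)}{\Delta_i}+\varepsilon_2,$$

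where $|\varepsilon_0|+|\varepsilon_1|+|\varepsilon_2|$ is at most $6\gamma$ plus a small variable.

Let $\vartheta_{kr}=(x_k(r)-z)/\Delta_i$ and $O=\max_{t-2T_i\le s\le t}|\bar w(s)-\bar w(t)|$. Substituting into $F_i$ and using $\Delta_i\ge1$,

$$\frac{|z+F_i(z)-\bar w(t)|}{\Delta_i}\le\operatorname{av}\sum_k\mu_k|\sin\vartheta_{kr}-\vartheta_{kr}|+\frac O{\Delta_i}+\sum_{a=0}^2|\varepsilon_a|.$$

For each integer $s\in[r,r+P_i)$,

$$|x_k(r)-z|\le|\tilde x_k(s)|+\eta\Delta_i+(P_i+O).$$

These blocks of integers are disjoint, lie in $[t-2T_i,t)$, and contain $T_i$ integers in total. Apply (10) and average over $s$ and $r$:

$$\operatorname{av}\sum_k\mu_k|\sin\vartheta_{kr}-\vartheta_{kr}|\le54\Big(\Phi_i(t)+\eta^3+\frac{P_i+O}{\Delta_i}\Big).$$

By (8), $P_i/\Delta_i\le4\cdot2^{-i}$. Since $\sqrt{T_i}/\Delta_i=2^{-i}$, the variable $O/\Delta_i$ is small. Finally, $6\gamma+54\eta^3\le\eta/16$. This proves (11).

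*Step 2: all levels.* Call level $i$ *bad* if $X_i>\eta/16$ or $54\,\Phi_i(t)>\eta/16$. By Markov's inequality,

$$\Pr(i\text{ is bad})\le C2^{-5i}+\frac{864}\eta\,\mathbb E\Phi_i(t).\tag{12}$$

Suppose level $i$ is not bad and $|z_i-\bar w(t)|\le\eta\Delta_i$. By (11), no clipping occurs, and

$$|z_{i-1}-\bar w(t)|\le\eta\Delta_i/4=\eta\Delta_{i-1}.$$

In all circumstances, levels $i,\dots,1$ together move the estimate by at most $\frac83\eta\Delta_i$. There are thus three cases.

- If $|\bar w(t)|>\eta\Delta_{i_*}$, the final error is at most $4|\bar w(t)|$.
- Otherwise, if no level is bad, the final error is at most $\eta\delta_l$.
- Otherwise, the final error is at most $4\eta\Delta_i$, where $i$ is the highest bad level.

Since $t<3T_{i_*+1}=12\delta_l^24^{i_*}$, the first case contributes at most

$$16\,\mathbb E\bar w(t)^4/(\eta\Delta_{i_*})^2\le C\delta_l^2$$

to the mean squared error. Using (12) and $\sum_i16^i2^{-5i}<\infty$, we obtain

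$$\mathbb E|\hat w_j(t)-\bar w(t)|^2\le C\delta_l^2+13824\,\eta\sum_{i=1}^{i_*}\Delta_i^2\,\mathbb E\Phi_i(t).\tag{13}$$

*Step 3: summing over time.* Each integer $s$ occurs in $\Phi_i(t)$ for at most $2T_i$ values of $t$. Moreover, for every real $a$,

$$\sum_i\Delta_i^2\Psi(a/\Delta_i)=\sum_{\Delta_i\le|a|}|a|\Delta_i+\sum_{\Delta_i>|a|}\frac{|a|^3}{\Delta_i}\le\frac83a^2.$$

Let $N\ge1$ be an integer and put $\Sigma=\sum_{t=0}^{N-1}\mathbb E\|\tilde x(t)\|^2$. This is finite because $|x_j(t)|\le\gamma t$. Since $13824\cdot2\cdot\frac83\,\eta<\frac1{10}$, summing (13) gives

$$\sum_{t=0}^{N-1}\mathbb E|\hat w_j(t)-\bar w(t)|^2\le C\delta_l^2N+\frac\Sigma{10}.\tag{14}$$

*Step 4: closing the loop.* Write $a=\tilde x_j(t)$ and $c=\hat w_j(t)-\bar w(t)$. By (9), $\tilde x_j(t+1)=a+h$, where

$$h=\gamma\operatorname{sgn}(c-a)-\big(\bar w(t+1)-\bar w(t)\big).$$

The Brownian increment is independent of the past. Taylor's theorem gives

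$$|a+h|^3\le|a|^3+3a|a|h+3|a|h^2+|h|^3.$$

Considering $|c|<|a|$ and $|c|\ge|a|$ separately shows that $a|a|\operatorname{sgn}(c-a)\le-a^2+2c^2$. The conditional mean of $h^2$ is at most $2$, and $6|a|\le\gamma a^2+9/\gamma$. Hence

$$\mathbb E|\tilde x_j(t+1)|^3\le\mathbb E|\tilde x_j(t)|^3-2\gamma\,\mathbb Ea^2+6\gamma\,\mathbb Ec^2+C.$$

Sum over $t<N$, and use $\tilde x_j(0)=0$, $\delta_l\ge1$ and (14):

$$\sum_{t=0}^{N-1}\mathbb E\tilde x_j(t)^2\le C\delta_l^2N+\frac3{10}\Sigma.$$

Average over $j$ with weights $\mu_j$. By (8), $\Sigma\le CN+\frac3{10}\Sigma$, so $\Sigma\le CN$.

For $s\in[t,t+1]$ we have $\|e(s)\|\le\|\tilde x(t)\|+\gamma+1+|\bar w(s)-\bar w(t)|$. Together with $\tilde x(0)=0$, this gives $\mathcal E_T\le C$ for every $T>0$. In the original units, $\mathcal E_T\le Ct_0\le C(\Gamma+m)$, and (4) completes the proof. ∎

## IV. Linear control under partial communication

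We now show that nonlinearity is necessary. Let $S$ be a nonempty proper subset of $V$. Suppose communication is unrestricted within $S$ and within its complement $S^c$, but no link joins them.

A *linear policy* for this cut makes $(u_j)_{j\in S}$ a causal linear function of $(y_j)_{j\in S}$, and likewise on $S^c$. It may be time-varying and have infinite memory. It is *well posed* if the closed loop has a unique solution for every continuous $p$ with $p(0)=0$, and $p\mapsto u$ is continuous from $C[0,T]$ to $L^2[0,T]$ for each $T$.

Let $b_S$ be the largest singular value of the matrix $\big(B_{jk}/\sqrt{D_jD_k}\big)_{j\in S,\,k\in S^c}$.

**Theorem 2.** *Under A1–A3, every well-posed linear policy for the cut $S$ satisfies*

$$\liminf_{T\to\infty}\frac{J_T}{\ln T}\ge\frac{\sqrt{\mu(S)\mu(S^c)}}{\sqrt2\,\pi\,b_S}.$$

*In particular, $J=\infty$.*

*Proof.* Let $P$ be the coordinate projection onto $S$, and let $Q=PL-LP$. Then $\|Q\|=b_S$. Given a closed-loop solution $(w,v,\theta)$, define

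$$\theta'=P\theta,\qquad v'=Pv,\qquad w'=Pw+Q\theta.$$

These signals satisfy (3), because $w'+L\theta'=P(w+L\theta)$. The observations are $y'=Py$. So the buses in $S$ see the original signals and the others see zero. By linearity and uniqueness, $(w',v',\theta')$ is the closed-loop solution for the load $w'$.

Let $\varphi(f)$ be the $\mu$-weighted mean of $f$ on $S$ minus its mean on $S^c$. This functional vanishes on constants and has norm $(\mu(S)\mu(S^c))^{-1/2}$. The dispatch errors of the two solutions satisfy

$$\varphi(e')=\varphi(Pv)=\varphi(Pe)+\bar w.\tag{15}$$

On $L^2[0,T]$, let $\mathsf X_e$, $\mathsf X_\omega$ and $\mathsf X_{\bar w}$ be the linear maps from $\dot w$ to $e$, $\omega$ and $\bar w$. Their squared Hilbert–Schmidt norms are the expected output energies under Brownian loads. Hence

$$\|\mathsf X_e\|_{\rm HS}^2\le2TJ_T,\qquad\|\mathsf X_\omega\|_{\rm HS}^2\le TJ_T.$$

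Since $\dot w'=P\dot w+Q\omega$, equation (15) reads

$$\mathsf X_{\bar w}=\varphi(\mathsf X_eP-P\mathsf X_e)+\varphi\,\mathsf X_eQ\,\mathsf X_\omega.$$

The left side integrates the mean of its input, so its nonzero singular values are $2T/((2k-1)\pi)$, $k\ge1$.

The sum of the $r$ largest singular values is a norm. It is at most $\sqrt r$ times the Hilbert–Schmidt norm. For a product of two operators, it is at most the product of their Hilbert–Schmidt norms. Therefore

$$\frac T\pi\ln r\le\|\varphi\|\Big(2\sqrt{2rTJ_T}+\sqrt2\,b_STJ_T\Big).$$

For $T\ge1$, take $r=\lceil T\rceil$. Then $\ln T\le\pi\|\varphi\|\big(4\sqrt{J_T}+\sqrt2\,b_SJ_T\big)$, which implies the theorem. ∎

The lower bound is larger when the lines across the cut are weaker. This agrees with the observation on link importance in [1], and it holds for every linear policy.

## V. Variations of the control

### A. Measurement bias

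Unequal constant biases destabilize decentralized integral control [4], [7]. Suppose bus $j$ measures $\omega_j+o_j$, with $o_j$ an unknown constant, and the clocks remain synchronized. The same controller then satisfies

$$J_T\le K+C\big(\Gamma+m+\|o\|^2\big).$$

Indeed, the bias cancels from $Y_1-Y_0$ and $Y_2-Y_0$, and it shifts $F_i$ by $-o_j$. In Step 2, also call level $i$ bad when $|o_j|>\eta\Delta_i/16$. At a level that is not bad, the error remains at most $\eta\Delta_i/4$. The new bad levels add at most

$$\sum_{i:\ \Delta_i<16|o_j|/\eta}(4\eta\Delta_i)^2\le Co_j^2$$

to (13). Steps 3 and 4 carry this term through unchanged.

### B. Unknown topology

Suppose only a bound $\tau^*\ge\max(m,\max_j\tau_j)$ is known about the lines and inertias. Take $t_0=(C_0+1)\tau^*/\epsilon$. All buses then lie in $V_0$, and the schedule does not depend on the network. One controller achieves $J_T\le K+C\tau^*$ on every grid that satisfies the bound.

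### C. Correlated loads

Let $w$ be a Brownian motion whose covariance operator satisfies $\Lambda\preceq I$. Lemma 1 holds with $\operatorname{tr}(L^+\Lambda)$ in place of $K$. The proof of Theorem 1(b) uses only independent Gaussian increments and upper bounds on their variances. The same controller is therefore within the additive term $C(\Gamma+m)$ of the centralized optimum.

## VI. Examples and tightness

### A. Large networks

Take identical buses, $B_{jk}/D_j=1$ on every line, and bounded $m$. On a $d$-dimensional mesh of side $s$, the eigenvalues are of order $|\mathbf k|^2/s^2$ for $\mathbf k\in\{0,\dots,s-1\}^d$. The normalized eigenvectors are bounded by $2^{d/2}$, so $\tau_j\le2^{d/2}\beta$. On a bounded-degree expander, $\tau_j\le\sqrt n/\lambda_2$. Theorem 1 gives the following.

| Network | Order of $K$ | $\Gamma$ | $J/K$ without communication |
|---|---|---|---|
| Path | $n^2$ | $O(n^2)$ | $O(1)$ |
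| Square mesh | $n\log n$ | $O(n)$ | $1+O(1/\log n)$ |
| Cubic mesh | $n$ | $O(n^{2/3})$ | $1+O(n^{-1/3})$ |
| Bounded-degree expander | $n$ | $O(\sqrt n)$ | $1+O(n^{-1/2})$ |

On each of these networks, every well-posed linear communication-free controller has $J=\infty$.

### B. A lower bound for nonlinear control

**Theorem 3.** *Under A1–A3, the infimum of $J$ over communication-free policies is strictly greater than $K$ on every grid. On a complete graph with identical buses and lines, every such policy satisfies*

$$J\ge\Big(1+\frac1{3\sqrt n}\Big)K.$$

On that graph $\Gamma=K/\sqrt{n-1}$. So when $m\le\Gamma$, the excess cost in Theorem 1 has the optimal order for every $n$.

*Proof.* We use two known facts about a standard Brownian motion $X$ on $[0,T]$.

- If $h$ is progressively measurable for a filtration in which $X$ is Brownian, the law of $X+\int h\,dt$ has relative entropy at most $\frac12\mathbb E\int_0^T|h|^2dt$ with respect to the law of $X$ [20].
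- If $X$ is scalar, $f$ is deterministic and $\alpha>0$, then $\mathbb E\exp\big(-\alpha\int_0^T(X-f)^2dt\big)\le\cosh(T\sqrt{2\alpha})^{-1/2}$. Anderson's inequality [21] reduces this to $f=0$, which is the Cameron–Martin formula [22].

Assume $J<\infty$. Let $(\mathsf Bf)_j=D_j^{-1}\sum_kB_{jk}f_k$ and $h=\mathsf B\omega$. The setpoint $v_j$ is a function of the path $w_j-\int h_j\,dt$.

Let $\mathbb P$ be the law of $(\bar w,\,w_j-\int h_j\,dt)$, and let $\mathbb Q$ be the law of $(\bar w,w_j)$. The Brownian motion $w_j-\bar w$ is independent of $\bar w$ and has variance rate $(1-\mu_j)/\mu_j$. By the first fact,

$$\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac{\mu_j}{2(1-\mu_j)}\,\mathbb E\int_0^Th_j^2dt.$$

Under $\mathbb Q$, the Brownian motion $\bar w-\mu_jw_j$ has variance rate $1-\mu_j$ and is independent of the second coordinate. Condition on that coordinate and apply the second fact. The variational inequality $\mathbb E_{\mathbb P}U+\operatorname{KL}(\mathbb P\|\mathbb Q)\ge-\ln\mathbb E_{\mathbb Q}e^{-U}$ then gives

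$$\alpha\,\mathbb E\int_0^Te_j^2dt+\frac{\mu_j}{2(1-\mu_j)}\,\mathbb E\int_0^Th_j^2dt\ge\frac12\ln\cosh\Big(T\sqrt{2\alpha(1-\mu_j)}\Big).$$

Take a subsequence of the horizons in Lemma 1 along which the time averages of $\mathbb Ee_j^2$ and $\mathbb Eh_j^2$ converge, to $s_j$ and $r_j$, for every $j$. Dividing by $T$ and optimizing over $\alpha$ gives $s_jr_j\ge(1-\mu_j)^2/(4\mu_j)$. By Cauchy–Schwarz,

$$\bar s\,\bar r\ge\frac14\Big(\sum_j\sqrt{\mu_j}\,(1-\mu_j)\Big)^2.\tag{16}$$

By (4), $\bar s\le J-K$. Also $\bar r\le\|\mathsf B\|^2J$. Thus $J(J-K)$ is at least a positive number that depends only on the grid, which proves the first claim.

On the complete graph, $L=\lambda(I-\Pi)$, $K=(n-1)/\lambda$ and $\mathsf B=\lambda(\Pi-I/n)$. The equation $m\dot{\bar\omega}+\bar\omega=\bar e$ gives $\int_0^T\bar\omega^2dt\le\int_0^T\|e\|^2dt$. Hence

$$\bar r\le\lambda^2\big[(1-1/n)^2(J-K)+J/n^2\big]\le\lambda^2\big(J-K+K/n^2\big).$$

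For $\varrho=(J-K)/K$, inequality (16) gives $\varrho(\varrho+n^{-2})\ge1/(4n)$. Since $\frac19+\frac1{3n^{3/2}}<\frac14$ for $n\ge2$, we conclude that $\varrho\ge1/(3\sqrt n)$. ∎

## VII. Conclusion

In the DC model with Brownian loads and assumptions A1–A3, linear controllers need a connected communication network to keep the average cost finite. Nonlinear controllers do not. With local frequency alone they come within $C(\Gamma+m)$ of the centralized optimum. This is a universal factor when $m\le K$, and a vanishing fraction on large uniform square meshes and expanders with bounded $m$.

We have not determined the best constant or the exact order of the gap on general networks. Drifting clocks, capacity limits and nonlinear power flows also remain open.
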